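# Approximate Strategy Advice Suffices to Steer No-Swap-Regret Learners in Well-Conditioned Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an optimizer that plays a repeated game against a learner with unknown payoffs. Its only advice is one mixed strategy, an imperfect guess of the Stackelberg strategy. The learner may use any algorithm whose swap regret stays below a known bound $R\ge\sqrt T$ throughout the $T$ rounds. Suppose that the Stackelberg strategy is nondegenerate with condition number $\kappa$, and that the advice lies within $1/\mathrm{poly}(\kappa)$ of it. We give an efficient randomized algorithm whose expected utility is within $\mathrm{poly}(\kappa)\sqrt{RT}$ of the Stackelberg benchmark. The error of the advice does not appear in this bound, and the dependence on $R$ and $T$ is optimal even when the payoffs are known. After a small Gaussian perturbation of an arbitrary game, $\kappa$ is polynomial with high probability, and any advice whose *value* is inverse-polynomially close to optimal suffices. Without either the advice or the nondegeneracy, exponentially many rounds can be necessary.

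## 1 INTRODUCTION

An optimizer that knows its opponent's payoffs can, under a mild nondegeneracy condition, earn nearly the Stackelberg value against any no-regret learner. Against a no-swap-regret learner it can earn essentially no more (Deng et al., 2019). The problem is much harder when the payoffs are unknown. A learner accumulates negative regret while the optimizer experiments, and can spend it to ignore the next experiment. In the general reduction of Brown et al. (2023), each experiment therefore outlasts all earlier ones, and the number of rounds is exponential.

Handina et al. (2026) proposed machine-learned advice as a way around this cost. They score a prediction by a pseudo-distance $\Gamma$, the value lost by the Stackelberg strategy that it suggests. They show that a simulator with $\Gamma\le\delta$ yields a $(\delta+\varepsilon)$-optimal strategy after polynomially many interactions.

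Two issues remain. First, the error $\delta$ is paid in every round. Second, $\Gamma$ measures only the suggested strategy, whereas the algorithm needs a model of the learner that can be rewound and queried everywhere.

The suggested strategy alone is hard to use, even when $\Gamma=0$. A nondegenerate Stackelberg strategy with support size $k+1$ leaves the learner indifferent among $k+1$ actions. If the optimizer follows the advice exactly, the learner can play the least favorable of them forever at no regret. To break the tie, the optimizer must find an unknown cone in $k$ dimensions, against an opponent that remembers every attempt. We therefore ask:

> *Can an optimizer turn an imperfect guess of the Stackelberg strategy into the full Stackelberg value in polynomially many rounds, with no prediction of the learner's payoffs or behavior?*

**Contributions:** We answer yes for no-swap-regret learners with a known regret bound $R\ge\sqrt T$, in games whose Stackelberg strategy is well conditioned.

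- Theorem 3.2, our main result, gives expected Stackelberg regret $\mathrm{poly}(\kappa)\sqrt{RT}$ from any advice within $1/\mathrm{poly}(\kappa)$ of a Stackelberg strategy with condition number $\kappa$. The algorithm corrects the advice during play.
- Proposition 3.1 shows that a Gaussian perturbation of any game is well conditioned with high probability, and that small $\Gamma$ then implies small distance. In such games, inverse-polynomially small $\Gamma$ is by itself enough (Corollary 3.3).
- Proposition 3.5 shows that the rate $\sqrt{RT}$ is optimal, and that neither the advice nor the conditioning can be dropped.

To our knowledge, this is the first guarantee for smoothed games that is polynomial in the size of the game, holds against every learner with a given swap-regret bound, and uses no payoff estimate, simulator or payments. The main new idea is to experiment through fair coin flips on the singular vectors of a running gain matrix. The learner's negative regret then behaves like a martingale and does not compound.

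Our polynomials have large degree, and we do not cover learners that guarantee only external regret.

### 1.1 Related Work

**Learning to Commit:** Letchford et al. (2009) and Peng et al. (2019) learn Stackelberg strategies from best-response queries. Brown et al. (2023) simulate $Q$ queries in $\mathrm{poly}(1/\varepsilon)^Q$ rounds against anytime no-regret learners. Their polynomial bound for no-swap-regret learners concerns one particular family of games. Polynomial simulation is possible when the learner's guarantee holds on every time interval (Brown et al., 2023; Haghtalab et al., 2023). Ananthakrishnan et al. (2025) find local Stackelberg equilibria against mean-based learners in smoothed games, in time exponential in $1/\varepsilon$.

**Steering No-Regret Learners:** With known payoffs, the optimal loss is of order $\sqrt{RT}$ (Lin and Chen, 2024; Y. Zhang et al., 2025). Y. Zhang et al. obtain $O(\sqrt{RT}+\epsilon T)$ from payoff estimates with error $\epsilon$. They also prove that steering is impossible if the optimizer knows only that the regret is sublinear. B. H. Zhang et al. (2025) learn utilities in polynomial time by using payments to hold down the learner's payoff; see also Yorulmaz and Başar (2026). We share their aim of denying the learner negative regret. A payment has a known effect on the learner's utility, however, and our optimizer does not know the effect of any of its moves.

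**Related Techniques:** Our feedback step is a potential argument in the style of Blackwell (1956). Our use of martingales is motivated by the analysis of one-sided information of Aumann and Maschler (1995). Feedback with an unknown control direction is classically handled by probing with growing gains (Nussbaum, 1983), and this is the kind of growth we must avoid. Proposition 3.1 adapts ideas from the smoothed analysis of linear programs (Spielman and Teng, 2003) and from isolation lemmas (Beier and Vöcking, 2006).

## 2 PRELIMINARIES

A game $(\mathbf A,\mathbf B)$ has action sets $\mathcal A,\mathcal B$ of sizes $N,M$ and entries in $[-1,1]$. In round $t\in[T]$, the optimizer plays $\alpha_t\in\Delta(\mathcal A)$ and the learner plays $\beta_t\in\Delta(\mathcal B)$. Their utilities are the bilinear forms $u_A(\alpha,\beta)=\alpha^\top\mathbf A\beta$ and $u_B(\alpha,\beta)=\alpha^\top\mathbf B\beta$. We write $BR(\alpha)$ for the learner's set of pure best responses. The Stackelberg value is
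$$V=\max\{u_A(\alpha,b):\alpha\in\Delta(\mathcal A),\ b\in BR(\alpha)\},$$
and a maximizing $\alpha$ is a Stackelberg strategy. Unmarked norms and inner products are Euclidean for vectors and Frobenius for matrices.

**Learner:** An *$R$-swap learner* guarantees, on every path of play, that for all $t\le T$ and all $\varphi:\mathcal B\to\mathcal B$,
$$\sum_{s\le t}\sum_{b}\beta_{s,b}\big(u_B(\alpha_s,\varphi(b))-u_B(\alpha_s,b)\big)\le R. \tag{1}$$
The algorithm of Blum and Mansour (2007) achieves this with $R=O(M\sqrt{T\log M})$. We assume nothing else. The learner may know the game, the advice and the optimizer's algorithm. It may also see $\alpha_t$, and every coin tossed so far, before choosing $\beta_t$.

**Optimizer:** The optimizer knows $\mathbf A$, $T$ and $R$, and observes $\beta_t$ after round $t$. It does not know $\mathbf B$. Its *Stackelberg regret* is
$$\mathrm{SReg}=VT-\sum_{t=1}^Tu_A(\alpha_t,\beta_t).$$

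### 2.1 Form of Advice

**Strategy Advice:** The advice is a single point $\hat\alpha\in\Delta(\mathcal A)$. A payoff prediction or a simulator supplies such a point, namely the Stackelberg strategy it suggests.

We use the following quantitative form of nondegeneracy.

**Definition 2.1.** Let $\alpha^\star\in\Delta(\mathcal A)$ have support $I$, let $S=BR(\alpha^\star)$, and let $\mathcal L$ be the space of vectors supported on $I$ whose entries sum to zero. For an integer $\kappa\ge2$, we call $\alpha^\star$ *$\kappa$-regular* if $|S|=|I|$ and:

- **(R1)** $\alpha^\star_i\ge1/\kappa$ for all $i\in I$.
- **(R2)** $u_B(\alpha^\star,b')\le u_B(\alpha^\star,b)-1/\kappa$ for all $b\in S$ and $b'\notin S$.
- **(R3)** $\max_{b\in S}u_B(z,b)-\frac1{|S|}\sum_{b\in S}u_B(z,b)\ge\|z\|/\kappa$ for all $z\in\mathcal L$.

Condition (R3) says that every move within the support breaks the tie. The definition is local, and it places no inverse-polynomial lower bound on the volumes of best-response regions. The optimizer is given $\kappa$, but it is not told $S$.

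## 3 THEORETICAL RESULTS

### 3.1 Quality of Advice

We score strategy advice by
$$\Gamma(\hat\alpha)=V-\max_{b\in BR(\hat\alpha)}u_A(\hat\alpha,b).$$
This is the pseudo-distance of Handina et al. (2026, Definition 3.2) between the truth and a prediction that suggests $\hat\alpha$, with ties resolved in the optimizer's favor. Any other tie-breaking rule gives a value at least as large, so our results apply to it too.

**Proposition 3.1.** *Let $N,M\ge2$, $p\in(0,1)$ and $0<\nu\le(8\ln(8NM/p))^{-1/2}$. Take any game with entries in $[-\frac12,\frac12]$, and add independent $\mathcal N(0,\nu^2)$ noise to every entry of both matrices. There are $\kappa$ and $\eta>0$, depending only on $N,M,\nu,p$ and satisfying $\kappa,1/\eta\le\mathrm{poly}(N,M,1/\nu,1/p)$, such that with probability at least $1-p$:*

1. *all entries lie in $[-1,1]$;*
2. *the Stackelberg strategy $\alpha^\star$ is unique and $\kappa$-regular;*
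3. *every $\hat\alpha$ with $\Gamma(\hat\alpha)\le\eta$ satisfies $\|\hat\alpha-\alpha^\star\|\le(4\kappa)^{-20}$.*

### 3.2 Efficient Steering via Good Advice

**Theorem 3.2.** *There is a randomized algorithm, with inputs $\mathbf A,T,R,\kappa,\hat\alpha$, that has the following guarantee. Suppose that $\sqrt T\le R\le T$ and that $\|\hat\alpha-\alpha^\star\|\le(4\kappa)^{-20}$ for a $\kappa$-regular Stackelberg strategy $\alpha^\star$. Then, against every $R$-swap learner,*
$$\mathbb E[\mathrm{SReg}]=O\big(\kappa^{37}\sqrt{RT}\big),$$
*with an absolute implied constant. Each round requires at most $|I|$ singular value decompositions of a square matrix of order $|I|-1$.*

We have not optimized the exponents. Combining the theorem with Proposition 3.1 removes the structural assumption.

**Corollary 3.3.** *In the setting of Proposition 3.1, the following holds with probability at least $1-p$ over the game. For all $\sqrt T\le R\le T$, every advice with $\Gamma(\hat\alpha)\le\eta$ and every $R$-swap learner,*
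$$\mathbb E[\mathrm{SReg}]\le\mathrm{poly}(N,M,1/\nu,1/p)\sqrt{RT}.$$

For $R=\mathrm{poly}(M)\sqrt T$, the expected average loss is thus at most $\varepsilon$ once $T\ge\mathrm{poly}(N,M,1/\nu,1/p)/\varepsilon^4$. The required quality $\eta$ does not depend on $\varepsilon$. By comparison, the simulator guarantee of Handina et al. (2026, Theorem 3.10) allows external-regret learners, but retains the loss $\Gamma$ in every round.

The theorem also extends to adaptive regret, at a slower rate.

**Corollary 3.4.** *Let the game and advice be as in Theorem 3.2. Suppose that the learner's external regret on every time interval is at most a known $R\in[1,T]$. Then the optimizer can ensure $\mathbb E[\mathrm{SReg}]=O(\kappa^{37}R^{1/6}T^{5/6})$.*

#### 3.2.1 Motivating Example: Exact Advice in 2×2 Games

Let $z_t\in\mathbb R$ be the optimizer's displacement from $\alpha^\star$. Suppose the unwanted action pays the learner $\omega z_t$ more than the wanted one, where $\omega=\pm1$ is unknown. If $y_t$ is the weight on the unwanted action and $C=\sum_ty_tz_t$, then (1) gives $\omega C\ge-R$.

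The optimizer can toss a coin for the sign of $z_t$, keep that sign until $C$ has moved by a fixed amount, and toss again. For as long as the learner resists, $C$ is a fair random walk. The learner gains nothing on average, and it must give in when the walk reaches the barrier.

In $k$ dimensions, each tied action has its own sum $C_b\in\mathbb R^k$, and swap regret confines $C_b$ to a neighborhood of an unknown pointed cone. The difficulty is that the learner now chooses which sum to move, and can do so after seeing the coin.

Our algorithm keeps a matrix $D$, which it treats as if it were the learner's payoff matrix on the tied actions. The learner's resistance wears $D$ down. When a singular value of $D$ becomes small, the algorithm restores it by a rank-one *kick* with a random sign. A potential argument shows that $D$ stays bounded, so the sums controlled by the algorithm track the total of the kicks, whatever the learner does.

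That total is a martingale, and a martingale is unlikely to grow large inside a pointed cone. Hence there are few kicks, and therefore little resistance. At no point does $D$ have to approximate the true payoffs.

We use this procedure for two purposes. First it makes the learner play all tied actions almost equally often, which locates $\alpha^\star$. Then it makes the learner play the action that the optimizer prefers.

### 3.3 Impossibility of Dropping the Assumptions

**Proposition 3.5.**

1. *There is a $2\times2$ game with a $3$-regular Stackelberg strategy in which, for $1\le R\le T$, some $R$-swap learner forces $\mathrm{SReg}\ge\frac12\lfloor\sqrt{RT}\rfloor$, even if the optimizer knows $\mathbf B$.*
2. *Without advice, every optimizer has $\mathbb E[\mathrm{SReg}]\ge T/2$ in some $N\times2$ game with a $2$-regular Stackelberg strategy, against an $O(\sqrt T)$-swap learner, whenever $T\le2^{N/2-1}$.*
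3. *Without regularity, every optimizer that is given an exact Stackelberg strategy has $\mathbb E[\mathrm{SReg}]\ge T/2$ in some $2n\times(2n+1)$ game, against an $O(n\sqrt{T\log n})$-swap learner, whenever $n\ge2$ and $T\le e^{2n/9}/(4n)$.*

These three statements adapt known constructions, respectively those of Lin and Chen (2024) and Y. Zhang et al. (2025), of Brown et al. (2023), and of Peng et al. (2019).

## 4 CONCLUSION

In well-conditioned games, an approximate Stackelberg strategy is enough advice to steer any learner with a known swap-regret bound. It reduces an exponential number of rounds to a polynomial one, and below an inverse-polynomial threshold its error has no effect on the guarantee. Up to a polynomial factor, the optimizer then does as well as it could in the worst case with the learner's whole payoff matrix.

## Appendix

**Limitations and Future Directions.** We give no guarantee for advice outside the stated radius, and we do not require the optimizer to be no-regret itself. The main open question is whether Theorem 3.2 holds for all external-regret learners. External regret constrains only the total of the sums $C_b$, whereas our proof needs to control each of them. We also do not know whether randomization is necessary.

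## A Proof details

### A.1 Proof of Theorem 3.2

Let $k=|I|-1$. By (R1), $k+1\le\kappa$. Define
$$\Lambda=2^{16}\kappa^9,\qquad \bar r=\frac1{8\kappa^2},\qquad\text{so that}\qquad(4\kappa)^{-20}\le\frac{\bar r}{16\Lambda^2}.$$

The optimizer recovers the support as $I=\{i:\hat\alpha_i>1/(2\kappa)\}$. If $k=0$, it plays this pure strategy. By (R2) and (1), the learner puts total weight at most $\kappa R$ outside $S$, so $\mathrm{SReg}\le2\kappa R$. From now on, $k\ge1$.

Let $\mathcal F$ be the affine space of vectors supported on $I$ whose entries sum to one. Let $c_0$ be the orthogonal projection of $\hat\alpha$ onto $\mathcal F$. Since $\alpha^\star\in\mathcal F$,
$$\|c_0-\alpha^\star\|\le\bar r/(16\Lambda^2). \tag{2}$$
We identify $\mathcal L$ with $\mathbb R^k$ through an orthonormal basis.

Call $\alpha\in\mathcal F$ *near* if $\|\alpha-\alpha^\star\|\le2\bar r$. A near point is a mixed strategy by (R1), and it satisfies $\|\alpha-\alpha^\star\|_1\le1/(4\kappa)$.

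We fix the learner's private randomness, so that all probabilities refer to the optimizer's coins.

#### The algorithm

**Slots.** The optimizer keeps $k+1$ slots, initially free. A learner action is *admitted* at the end of the first round in which its cumulative weight exceeds $2\kappa R$. It then occupies the lowest free slot permanently. Simultaneous admissions are processed in index order, and an action is ignored if no slot is free.

Define $y_t\in\mathbb R^{k+1}$ by $y_{t,j}=\beta_{t,b}$ if action $b$ occupies slot $j$ at the start of round $t$, and $y_{t,j}=0$ if that slot is free.

**Modes.** A mode consists of a set $J$ of slots and a $(k+1)\times k$ matrix $Q$ with orthonormal columns.

- In the *locating* mode, $J$ contains all slots and the columns of $Q$ span $\mathbf 1^\perp$.
- In the mode *selecting* slot $j^\star$, $J$ contains all other slots and the columns of $Q$ are the unit vectors $e_j$ for $j\in J$.

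**Algorithm 1: $\mathrm{Balance}(c,r,\ell,Q,\tau)$.** Set $\gamma=r^2/(16\Lambda^2)$, $D=Y=0\in\mathbb R^{k\times k}$, $q=0\in\mathbb R^k$ and $n=0$. Repeat the following for $\tau$ rounds, and then return *success*.

1. *Kick.* While the least singular value of $D$ is below $\ell$, do the following.
   - Take its unit left and right singular vectors $u,v$ from a singular value decomposition of $D$.
   - Draw a fair sign $\xi$ and let $K=2\ell\xi uv^\top$.
   - Set $Y\leftarrow Y+K$, $D\leftarrow D-K$ and $n\leftarrow n+1$.
   - If $\|Y\|\ge\Lambda\ell$ or $n=\Lambda^2$, return *failure*.
2. *Play.* Write $D=\sum_i\sigma_iu_iv_i^\top$ and set
$$P=\sum_i\big(\sigma_i+\Lambda^2(\sigma_i-3\ell)_+\big)u_iv_i^\top .$$
Solve $P^\top z=-\gamma q$, and play $\alpha_t=c+z$.
3. *Update.* With $w=Q^\top y_t$, set $D\leftarrow D+zw^\top$ and $q\leftarrow q+w$.

**Algorithm 2: the optimizer.** Define
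$$\lambda=3\kappa\Lambda,\qquad H=64\kappa^2\Lambda^3,$$
$$\ell_e=3\kappa R\lambda^e,\qquad r_e=H\sqrt{\ell_e/T},\qquad\tau_e=\big\lceil\sqrt{\ell_eT}\big\rceil .$$
Run stages $e=0,1,2,\dots$ until $T$ rounds have been played. The slots persist across stages. In stage $e$:

1. If $r_e>\bar r$, *give up* and play arbitrarily until the end.
2. Otherwise, if no locating call has yet succeeded, call $\mathrm{Balance}(c_0,\bar r,\ell_e,Q,\tau_e)$ in the locating mode. On success, set
$$c_1=\frac{\sum_s\|y_s\|_1\alpha_s}{\sum_s\|y_s\|_1},$$
summing over all rounds so far. Let $\hat b$ maximize $u_A(c_1,\cdot)$ among the actions in slots, and let $j^\star$ be its slot.
3. Otherwise, call $\mathrm{Balance}(c_1,r_e,\ell_e,Q,T)$ in the mode selecting $j^\star$.

#### What swap regret implies

The following objects are used only in the analysis. For $b\in S$, let $G_b\in\mathbb R^k$ represent the functional
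$$z\mapsto u_B(z,b)-\tfrac1{k+1}\textstyle\sum_{b'\in S}u_B(z,b')$$
on $\mathcal L$. Then $\sum_bG_b=0$. These vectors arise from the $I\times S$ submatrix of $\mathbf B$ by orthogonal projections, so $\sum_b\|G_b\|^2\le\kappa^2$.

Let $G^t$ be the $k\times(k+1)$ matrix whose column $j$ is $G_b$ if $b$ occupies slot $j$ at the start of round $t$. The remaining actions of $S$ fill the other columns in index order. Part (a) of the next lemma shows that this is well defined.

Using a subscript $j$ for columns, put
$$C^t=\sum_{s\le t}(\alpha_s-\alpha^\star)y_s^\top,\qquad W_J^t=3\kappa R+\sum_{j\in J}\langle G^t_j,C^t_j\rangle,\qquad W^0_J=3\kappa R.$$
A free slot has a zero column in $C^t$, and an occupied slot never changes. So $G^t$ can be replaced by any later $G^{t'}$ in the definition of $W^t_J$.

**Lemma A.1.** *Suppose that $\alpha_1,\dots,\alpha_t$ are near.*

*(a) Only actions of $S$ have been admitted, and $\sum_{s\le t}(1-\|y_s\|_1)\le4\kappa^2R$.*

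*(b) For every set $J$ of slots, $\sum_{j\in J}\|C^t_j\|\le\kappa W^t_J$.*

*Proof.* (a) At a near point, (R2) shows that each action outside $S$ is worse than each action in $S$ by at least $1/(2\kappa)$. By (1), the total weight outside $S$ is at most $2\kappa R$, so no such action is admitted. Each action of $S$ receives weight at most $2\kappa R+1$ before it is counted in $y$. The uncounted weight is therefore at most $2\kappa R+\kappa(2\kappa R+1)\le4\kappa^2R$.

(b) For each occupied slot $j\in J$, holding action $b$, use (R3) to choose $\varphi(b)\in S$ with $\langle G_{\varphi(b)},C^t_j\rangle\ge\|C^t_j\|/\kappa$. Let $\varphi$ fix all other actions. For $b,b'\in S$,
$$u_B(\alpha_s,b')-u_B(\alpha_s,b)=\langle G_{b'}-G_b,\alpha_s-\alpha^\star\rangle,$$
and this has absolute value at most $1/(2\kappa)$. By (a), the uncounted weight contributes at least $-2\kappa R$ to the left side of (1). Hence
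$$\sum_{j\in J}\big(\|C^t_j\|/\kappa-\langle G^t_j,C^t_j\rangle\big)\le R+2\kappa R\le3\kappa R.\qquad\square$$

In both modes, every $k\times(k+1)$ matrix $C$ satisfies
$$\sum_{j\in J}\langle G^t_j,C_j\rangle=\langle G^tQ,CQ\rangle,\qquad\|CQ\|\le\sum_{j\in J}\|C_j\|,\qquad\|G^tQ\|\le\kappa. \tag{3}$$
In the locating mode, the identity holds because $G^t\mathbf 1=0$ implies $G^tQQ^\top=G^t$. In the selecting mode it is immediate.

#### Analysis of one call

**Lemma A.2.** *Let $r\le1$ and $\ell\ge\sqrt T$. Throughout a call of at most $T$ rounds, whatever the learner does,*
$$\|D\|_{\mathrm{op}}\le7\ell,\qquad\|q\|\le16\Lambda^2\ell/r,\qquad\|z\|\le r.$$

*Proof.* Define
$$\Psi(D)=\frac12\|D\|^2+\frac{\Lambda^2}2\sum_i(\sigma_i(D)-3\ell)_+^2,\qquad\Phi=\Psi(D)+\frac\gamma2\|q\|^2.$$
The sum is the squared distance from $D$ to the convex set $\{X:\|X\|_{\mathrm{op}}\le3\ell\}$. Half the squared distance to a closed convex set has the $1$-Lipschitz gradient $D-\mathrm{Proj}(D)$. Therefore $\nabla\Psi(D)=P$, and $\nabla\Psi$ is $(1+\Lambda^2)$-Lipschitz.

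A kick replaces one singular value $\sigma<\ell$ by $|\sigma\pm2\ell|\in(\ell,3\ell)$ and leaves the others unchanged. It therefore raises $\Phi$ by at most $9\ell^2/2$. It also follows that there are at most $k$ kicks per round, and that all singular values of $P$ in step 2 are at least $\ell$.

Now consider a round with $\|z\|\le1$. We have $\|w\|\le1$. The first-order change in $\Phi$ is
$$\langle P,zw^\top\rangle+\gamma\langle q,w\rangle=\langle P^\top z+\gamma q,w\rangle=0.$$
So the round raises $\Phi$ by at most $(1+\Lambda^2+\gamma)/2\le\Lambda^2/2+1$.

Suppose inductively that $\|z\|\le r$ in all earlier rounds. There have been at most $\Lambda^2$ kicks and at most $T\le\ell^2$ rounds, so
$$\Phi\le\tfrac92\Lambda^2\ell^2+(\Lambda^2/2+1)\ell^2\le8\Lambda^2\ell^2.$$
This gives $\|D\|_{\mathrm{op}}-3\ell\le4\ell$ and $\|q\|\le4\Lambda\ell/\sqrt\gamma=16\Lambda^2\ell/r$. The next displacement satisfies $\|z\|\le\gamma\|q\|/\ell\le r$, which completes the induction. $\square$

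The next lemma is the central step.

**Lemma A.3.** *Consider a call in either mode, and condition on the preceding history. Suppose that all earlier plays were near, that $c\in\mathcal F$, and that*
$$r\le\bar r,\qquad\|c-\alpha^\star\|\le\frac r{16\Lambda^2},\qquad\ell\ge\sqrt T,\qquad W_J^{\mathrm{start}}\le\ell.$$
*Then all plays of the call are near, and $W^{\mathrm{end}}_J\le2\kappa\Lambda\ell$ surely. The call fails with probability at most $\pi:=64\kappa^4/\Lambda$.*

*Proof.* Nearness follows from $\|z\|\le r$. Let
$$\Xi=D+(c-\alpha^\star)q^\top .$$
At every moment, $D+Y$ is the sum of $zw^\top$ over the completed rounds of the call. Together with Lemma A.2, this gives
$$(C-C^{\mathrm{start}})Q=Y+\Xi,\qquad\|\Xi\|\le7\sqrt k\,\ell+\ell\le8\kappa\ell. \tag{4}$$
The failure rule ensures that $\|Y\|\le(\Lambda+2)\ell$ throughout.

*The sure bound.* Evaluate both $W^{\mathrm{start}}_J$ and $W^{\mathrm{end}}_J$ with the last matrix $G^t$ of the call. By (3) and (4),
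$$W^{\mathrm{end}}_J\le\ell+\kappa(\Lambda+2+8\kappa)\ell\le2\kappa\Lambda\ell.$$

*The expected value of $W_J$.* View the call as a sequence of steps, each of which is a kick or a round. Attach $G^t$ to round $t$ and to the kicks immediately before it. By (3) and (4), every step satisfies
$$\Delta W_J=\langle G^tQ,\Delta Y\rangle+\langle G^tQ,\Delta\Xi\rangle.$$
For a kick, the two terms cancel.

The first term is nonzero only at kicks. There it has conditional mean zero, because $G^t$, $u$ and $v$ are determined before the sign is drawn. The number of steps is bounded, so the sum of the first terms over the call has mean zero.

The matrix $G^t$ changes at most $k+1$ times, so the steps form at most $2\kappa$ consecutive runs on which it is constant. On each run the second terms telescope, and their sum is at most $\kappa\cdot16\kappa\ell$ by (4). Thus
$$\mathbb E\,W_J^{\mathrm{end}}\le\ell+32\kappa^3\ell\le33\kappa^3\ell .$$
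This bound does not involve $\Lambda$.

*The failure probability.* By (3), (4) and Lemma A.1(b),
$$\|Y^{\mathrm{end}}\|\le8\kappa\ell+\kappa W^{\mathrm{start}}_J+\kappa W_J^{\mathrm{end}},$$
and hence $\mathbb E\|Y^{\mathrm{end}}\|\le35\kappa^4\ell$.

Each kick has norm $2\ell$ and conditional mean zero, so $\|Y\|^2-4\ell^2n$ is a martingale. Using $\|Y\|\le2\Lambda\ell$,
$$4\ell^2\,\mathbb E\,n^{\mathrm{end}}=\mathbb E\|Y^{\mathrm{end}}\|^2\le2\Lambda\ell\cdot35\kappa^4\ell .$$
Therefore $\mathbb E\,n^{\mathrm{end}}\le18\kappa^4\Lambda$. Markov's inequality now gives
$$\Pr\big[\|Y^{\mathrm{end}}\|\ge\Lambda\ell\big]+\Pr\big[n^{\mathrm{end}}=\Lambda^2\big]\le\frac{35\kappa^4+18\kappa^4}\Lambda\le\pi.\qquad\square$$

#### Combining the calls

**Lemma A.4.** *Every call made by Algorithm 2 satisfies the hypotheses of Lemma A.3. If the locating call of stage $e$ succeeds, then every action of $S$ occupies a slot and $\|c_1-\alpha^\star\|\le r_e/(16\Lambda^2)$.*

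*Proof.* We use induction over the stages. Nearness of earlier plays follows from Lemma A.3, and $\ell_e\ge R\ge\sqrt T$.

Initially $W_J=3\kappa R=\ell_0$. After stage $e$, Lemma A.3 gives $W_J\le2\kappa\Lambda\ell_e$. If the mode then changes, $W_J$ is replaced by
$$W_{J\setminus\{j^\star\}}=W_J-W_{\{j^\star\}}+3\kappa R\le W_J+3\kappa R,$$
where we used $W_{\{j^\star\}}\ge0$ from Lemma A.1(b). In either case, the next starting value is at most $\lambda\ell_e=\ell_{e+1}$.

For a locating call, the condition on the center is (2). Suppose that such a call succeeds in stage $e$. Since $r_e\le\bar r$,
$$\tau_e\ge H\ell_e/\bar r\ge8\kappa^2R .$$
Let $m$ be the sum of $y_s$ over this call. Lemma A.1(a) gives $\|m\|_1\ge\tau_e/2$. By Lemmas A.1(b) and A.3,
$$\|c_1-\alpha^\star\|=\frac{\|\sum_jC_j\|}{\sum_s\|y_s\|_1}\le\frac{2\kappa^2\Lambda\ell_e}{\tau_e/2}\le4\kappa^2\Lambda\sqrt{\frac{\ell_e}T}=\frac{r_e}{16\Lambda^2}.$$
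The radii $r_e$ increase with $e$, so this verifies the condition on the center for all later selecting calls.

Finally, $\|q\|=\|Q^\top m\|$ is the distance from $m$ to the constant vector with the same mean. If a slot were free, $m$ would have a zero coordinate. Then
$$\|q\|\ge\frac{\|m\|_1}{k+1}\ge\frac{\tau_e}{2\kappa}\ge\frac{32\kappa\Lambda^3\ell_e}{\bar r},$$
contradicting Lemma A.2. So all $k+1$ slots are occupied, and by Lemma A.1(a) their occupants are exactly $S$. $\square$

We now bound the regret of stage $e$. Any round costs at most $2$.

- A locating call costs at most $2\tau_e\le4\sqrt{\ell_eT}$.
- Giving up costs at most $2T\le2Tr_e/\bar r=16\kappa^2H\sqrt{\ell_eT}$.
- In a selecting call, both $\|\alpha_t-c_1\|_1$ and $\|c_1-\alpha^\star\|_1$ are at most $\kappa r_e$. The Stackelberg response occupies a slot, so the choice of $\hat b$ gives $u_A(\alpha_t,\hat b)\ge V-2\kappa r_e$. The counted weight on actions other than $\hat b$ totals
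$$\|q\|_1\le16\kappa\Lambda^2\ell_e/r_e\le\sqrt{\ell_eT}.$$
Apart from uncounted weight, the call thus costs at most $(2\kappa H+2)\sqrt{\ell_eT}$.

By Lemma A.1(a), uncounted weight costs at most $8\kappa^2R$ over all selecting calls together. Therefore
$$\mathbb E[\mathrm{SReg}]\le8\kappa^2R+16\kappa^2H\sqrt{3\kappa RT}\,\sum_{e\ge0}\lambda^{e/2}\Pr[\text{stage }e\text{ is reached}].$$

At most one locating call succeeds, and a selecting call ends before the horizon only by failing. So stage $e\ge1$ is reached only if at least $e-1$ of the first $e$ calls fail. By Lemma A.3 and a union bound, this has probability at most $e\pi^{e-1}$.

Our constants give $\pi^2\lambda=3/16<1/4$. The sum is therefore at most
$$1+\sqrt\lambda\sum_{e\ge1}e\,2^{-(e-1)}\le5\sqrt\lambda .$$
Using $R\le T$, we conclude that
$$\mathbb E[\mathrm{SReg}]=O\big(\kappa^5\Lambda^{7/2}\sqrt{RT}\big)=O\big(\kappa^{37}\sqrt{RT}\big).\qquad\blacksquare$$

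### A.2 Proof of Proposition 3.1

By the Gaussian tail bound, some entry leaves $[-1,1]$ with probability at most $4NM\exp(-1/(8\nu^2))\le p/2$. We do not condition on this event in Steps 1–4.

Let $\mathrm{LP}_b$ be the program that maximizes $u_A(\alpha,b)$ subject to $b\in BR(\alpha)$. Let $g\in(0,1/N)$ be a parameter to be chosen later.

**Step 1: near-optimal strategies are close together.** Fix $\mathbf B$ and let $\mathcal X=\{\alpha e_b^\top:b\in BR(\alpha)\}$, so that $V=\max_{X\in\mathcal X}\langle\mathbf A,X\rangle$. Let $d(\eta)$ be the entrywise $\ell_1$ diameter of the set of $\eta$-optimal elements of $\mathcal X$.

Fix all entries of $\mathbf A$ except one, and let $f(x)$ be the value $V$ when that entry equals $x$. The function $f$ is convex with slopes in $[0,1]$. If $\zeta$ is the corresponding entry of an $\eta$-optimal $X$, then $f(x\pm h)\ge f(x)-\eta\pm h\zeta$ for $h>0$. So all such $\zeta$ lie in an interval of length
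$$\frac{f(x+h)+f(x-h)-2f(x)+2\eta}h .$$
The second difference is nonnegative and has integral at most $h^2$ over $x\in\mathbb R$. The density of $x$ is at most $1/\nu$. The expected length is thus at most $h/\nu+2\eta/h$. Taking $h=\sqrt{\eta\nu}$ and summing over entries,
$$\mathbb E\,d(\eta)\le3NM\sqrt{\eta/\nu}. \tag{5}$$

Letting $\eta\to0$ shows that the optimal pair $(\alpha^\star,b^\star)$ is almost surely unique. The same argument gives almost sure uniqueness for each feasible $\mathrm{LP}_b$, and for each feasible program obtained from some $\mathrm{LP}_b$ by deleting one best-response constraint. Moreover, $\Gamma(\hat\alpha)\le\eta$ implies $\|\hat\alpha-\alpha^\star\|\le d(\eta)$.

**Step 2: $|S|=|I|$ almost surely.** As the unique optimum of $\mathrm{LP}_{b^\star}$, the point $\alpha^\star$ is a vertex. The $|S|-1$ tight best-response constraints must determine it within a face of dimension $|I|-1$, so $|S|\ge|I|$. If $|S|>|I|$, then some $|I|$ column differences $\mathbf B_b-\mathbf B_{b^\star}$, restricted to the rows $I$, form a singular square matrix. This has probability zero.

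**Step 3: gap and margin.** For $b\ne b'$, let $\alpha^{b,b'}$ solve $\mathrm{LP}_b$ without the constraint against $b'$, when that program is feasible. This point is independent of column $b'$ of $\mathbf B$. Given all other entries, $u_B(\alpha^{b,b'},b)-u_B(\alpha^{b,b'},b')$ is Gaussian with standard deviation at least $\nu/\sqrt N$. It lies in $(-g,g)$ with probability at most $g\sqrt N/\nu$.

If $b'\notin S$, its constraint is slack at $\alpha^\star$, and so $\alpha^\star=\alpha^{b^\star,b'}$. Hence the gap in (R2) is at least $g$, except with probability $M^2g\sqrt N/\nu$.

Next, let
$$\mu_b=\max_\alpha\min_{b'\ne b}\big(u_B(\alpha,b)-u_B(\alpha,b')\big).$$
Adding a constant to column $b$ of $\mathbf B$ adds that constant to $\mu_b$. The mean of the noise in this column is $\mathcal N(0,\nu^2/N)$ and is independent of the centered noise. Thus $\Pr[|\mu_b|<g]\le g\sqrt N/\nu$.

Since $\mu_{b^\star}\ge0$, it follows that, except with probability $Mg\sqrt N/\nu$, there is a strategy $\alpha^\circ$ at which $b^\star$ beats every other action by at least $g$.

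**Step 4: no small positive coordinates.** Fix $b$ and two rows $i\ne l$. If $\mathrm{LP}_b$ has a unique optimum $\alpha$ with $\alpha_i,\alpha_l>0$, let $Z=\ln(1+\alpha_i/\alpha_l)$. Otherwise let $Z=\infty$.

For $x\ge0$, let $\Theta_x$ replace row $l$ of both matrices by $(1+x)\,\mathrm{row}_l-x\,\mathrm{row}_i$. We claim that, almost surely on $\{Z<\infty\}$, applying $\Theta_x$ increases $Z$ by exactly $\ln(1+x)$.

By duality, there are multipliers $\chi_{b'}\ge0$ such that each row's score
$$\mathbf A_{ab}+\sum_{b'}\chi_{b'}(\mathbf B_{ab}-\mathbf B_{ab'})$$
is at most the optimal value of $\mathrm{LP}_b$, with equality for $a=i,l$. The new row $l$ has the same score, so the optimal value does not increase. The weights
$$\alpha'_l=\frac{\alpha_l}{1+x},\qquad\alpha_i'=\alpha_i+\frac{x\alpha_l}{1+x},$$
with the other weights unchanged, reproduce all the old payoffs. So $\alpha'$ is optimal in the new game. It is almost surely the unique optimum, because $\Theta_x$ is an invertible linear map. Finally, $1+\alpha'_i/\alpha'_l=(1+x)(1+\alpha_i/\alpha_l)$, which proves the claim.

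Given the other rows, $\Theta_x$ shifts and rescales a Gaussian vector of dimension $2M$. The Kullback–Leibler divergence of the transformed game's law from the original law is at most
$$M\big((1+x)^2-1-2\ln(1+x)\big)+\frac{2M(1+\nu^2)x^2}{2\nu^2}\le\frac{4Mx^2}{\nu^2}.$$
By Pinsker's inequality, the total variation distance is at most $x\sqrt{2M}/\nu$.

Let $0<\epsilon\le1$. For each integer $0\le j<\epsilon^{-1/2}$, take $x=\exp(j\epsilon)-1\le2\sqrt\epsilon$. We obtain
$$\Pr[0<Z\le\epsilon]\le\Pr[j\epsilon<Z\le(j+1)\epsilon]+3\sqrt{M\epsilon}/\nu .$$
The events on the right are disjoint, so averaging over $j$ gives $\Pr[0<Z\le\epsilon]\le4\sqrt{M\epsilon}/\nu$.

If $0<\alpha^\star_i<g$ and $l$ indexes a largest coordinate of $\alpha^\star$, then $0<Z\le Ng$ for the triple $(b^\star,i,l)$. So all positive coordinates of $\alpha^\star$ are at least $g$, except with probability $4MN^2\sqrt{MNg}/\nu$.

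**Step 5: condition (R3).** Assume that the entries lie in $[-1,1]$ and that the conclusions of Steps 2–4 hold. Put $\rho=g/(2\sqrt N)$, and assume also that $d(\eta_1)<\rho$ for some $\eta_1\in(0,1]$.

Suppose that a unit vector $z\in\mathcal L$ makes the left side of (R3) at most $\eta_1/(4M)$. Then the values $u_B(z,b)$ for $b\in S$ differ by at most $\theta:=\eta_1/4$. Consider
$$\alpha^\pm=(1-\theta)(\alpha^\star\pm\rho z)+\theta\alpha^\circ .$$
These are mixed strategies because $\rho\le g$. At both, $b^\star$ is a best response:

- its advantage over another action of $S$ is at least $\theta g-\rho\theta\ge0$;
- its advantage over an action outside $S$ is at least $(1-\theta)(g-2\rho\sqrt N)=0$.

The two values $u_A(\alpha^\pm,b^\star)$ are therefore at most $V$. Their average is at least $V-2\theta$, so each is at least $V-\eta_1$. But $\|\alpha^+-\alpha^-\|_1\ge2(1-\theta)\rho>\rho$, which contradicts $d(\eta_1)<\rho$. Hence (R3) holds with constant $4M/\eta_1$.

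**Step 6: choice of parameters.** Choose $g$ so that the exceptional probabilities in Steps 3 and 4 total at most $p/4$. By (5) and Markov's inequality, choose $\eta_1$ with $\Pr[d(\eta_1)\ge\rho]\le p/8$. Set $\kappa=\lceil\max\{1/g,4M/\eta_1\}\rceil$. Finally, choose $\eta$ with $\Pr[d(\eta)>(4\kappa)^{-20}]\le p/8$.

Each of $1/g$, $1/\eta_1$, $\kappa$ and $1/\eta$ can be taken polynomial in $N,M,1/\nu,1/p$. The total failure probability is at most $p$. $\blacksquare$

### A.3 Proof of Corollary 3.4

Let $L=\lceil R^{2/3}T^{1/3}\rceil$, so that $R\le L\le T$, and let $T'=\lfloor T/L\rfloor$. Run Algorithm 2 for $T'$ steps. Repeat each of its strategies for a block of $L$ rounds, and report to it the learner's average strategy in that block.

The optimizer's strategy is constant on a block. The gain from any swap on that block is therefore at most the block's external regret, which is at most $R$. So the algorithm faces an $R'$-swap learner with $R'=\max\{\sqrt{T'},T'R/L\}\le T'$.

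By Theorem 3.2, the expected regret, including the leftover rounds, is at most
$$O\big(\kappa^{37}L\sqrt{R'T'}\big)+2L=O\Big(\kappa^{37}\big(L^{1/4}T^{3/4}+T\sqrt{R/L}\big)\Big)=O\big(\kappa^{37}R^{1/6}T^{5/6}\big).\qquad\blacksquare$$

### A.4 Proof of Proposition 3.5

**Part 1.** Let $x$ be the weight on the first row. Action $b_0$ pays both players $0$. Action $b_1$ pays the learner $x-\frac12$ and the optimizer $1-x$. Then $V=\frac12$, and the Stackelberg strategy $x=\frac12$ is $3$-regular.

Put $\epsilon=\sqrt{R/T}$. The learner plays $b_0$ exactly when $x_t<\frac12+\epsilon$, until it has done so $\lfloor\sqrt{RT}\rfloor$ times. After that it best responds. Its swap regret is at most $\epsilon\sqrt{RT}=R$, and no round pays the optimizer more than $V$.

If the quota is exhausted, the optimizer has lost at least $\frac12\lfloor\sqrt{RT}\rfloor$. Otherwise it loses at least $\min\{\epsilon,\frac12\}\ge\epsilon/2$ in every round.

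**Part 2.** Draw a row $i^\star$ uniformly. Action $b_0$ pays both players $0$. Action $b_1$ pays the optimizer $1$. It pays the learner $\frac12$ on row $i^\star$ and $-1$ on every other row. The pure strategy $i^\star$ is a $2$-regular Stackelberg strategy, and $V=1$.

Say that row $i$ *triggers* at the first time $t$ with $\sum_{s\le t}\alpha_{s,i}>2t/3$. The learner plays $b_0$ until $i^\star$ triggers, and then starts the Blum–Mansour algorithm. Its swap regret is $O(\sqrt T)$.

Fix the optimizer's coins, and consider the path on which the learner always plays $b_0$. If two rows trigger at times $t\le t'$, then $t'>2t/3+2t'/3$, so $t'>2t$. At most $1+\log_2T\le N/2$ rows therefore trigger. With probability at least $\frac12$, row $i^\star$ is not among them, and the optimizer earns nothing. Averaging over $i^\star$ gives the claim.

**Part 3.** The rows are the pairs $(i,\pm)$ with $i\in[n]$. Write $z_i=\alpha_{(i,+)}-\alpha_{(i,-)}$, and draw $\omega\in\{\pm1\}^n$ uniformly. The learner has $2n$ ordinary actions with payoffs $\pm z_i$, and one special action with payoff $\frac3{2n}\langle\omega,z\rangle$. The optimizer receives $1$ from the special action and $0$ otherwise.

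At the uniform strategy all learner actions tie. It is thus a Stackelberg strategy for every $\omega$, with $V=1$, and we give it as the advice. The special action wins by $1/(2n)$ at $z=\omega/n$, so an informed optimizer would have regret at most $2nR$.

The learner runs the Blum–Mansour algorithm on the ordinary actions until some sum $C_b=\sum_{s\le t}\beta_{s,b}z_s$ satisfies
$$\langle\omega,C_b\rangle>\tfrac{2n}3\|C_b\|_\infty .$$
It then restarts that algorithm on all actions. Before this condition is met, swapping to the special action gains no more than swapping to the best ordinary one. The swap regret is therefore $O(n\sqrt{T\log n})$.

Fix the optimizer's coins. The path on which the learner never restarts does not depend on $\omega$. By Hoeffding's inequality and a union bound over $b$ and $t$, the condition is met on this path with probability at most $2nTe^{-2n/9}\le\frac12$. Otherwise the optimizer earns nothing. Averaging over $\omega$ gives the claim. $\blacksquare$
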